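\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LOT}{\mathrm{OPT}_L}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\mwin}{\mathcal{M}_{\mathrm{window}}}
\newcommand{\mtest}{\mathcal{M}_{\mathrm{test}}}
\newcommand{\pa}{\hat{\imath}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Trusting Who: Near-Optimal Tradeoffs for Learning-Augmented Consumer Utility Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of one item to strategic agents who arrive in random order, when payments are burnt and the identity of the highest-valued agent is predicted. Goldner, Mohan and Tsilivis gave deterministic mechanisms with consistency up to $1/(2e)$ and robustness up to $1/(625e)$. First, we raise the prediction-free guarantee to $1/5-o(1)$, where no mechanism can exceed $1/e+o(1)$. Then, we determine the optimal tradeoff for many agents within a factor of $3.2$ at every consistency level, and with the exact leading term at high consistency: the best robustness at consistency $1-\eps$ is $\eps-\Theta(\eps^2)$. Our mechanisms are deterministic and beat the linear tradeoff given by randomization, which answers a question of those authors. Finally, if values are also predicted in advance, the best robustness becomes $\Theta(\sqrt\eps)$. This disproves their conjecture that value predictions bring no further advantage.
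\end{abstract}

\section{Introduction}

A planner has one item and faces $n$ agents with private values $v_1>\dots>v_n$. She can screen them only through ordeals, such as waiting, whose cost benefits nobody. Her objective is therefore consumer utility, the winner's value minus the winner's payment. A high price finds the right agent and burns most of the surplus, while a low price keeps the surplus and may pick the wrong agent. Because of this conflict, every truthful mechanism can lose a factor $\Omega(\log n)$ against the first-best value $v_1$~\cite{HR}.

\paragraph{Mechanisms with Predictions.} Goldner, Mohan and Tsilivis~\cite{GMT} showed that a prediction of \emph{who} has the highest value removes this loss, even when agents arrive online in random order. Their deterministic mechanisms earn a constant fraction of $v_1$ if the prediction is right (consistency), and a constant fraction of the best lottery's utility in all cases (robustness). Without predictions they guarantee $1/(625e)$ of the best lottery. Their best tradeoff, for $n\ge27$ and $0<\alpha<\frac{e-1}{2e}$, is consistency $\frac1{2e}\ln(1+2e\alpha)$ with robustness $\frac{1-\alpha}{625e}$. This does not beat the \emph{linear tradeoff}, obtained by tossing a coin between following the prediction and ignoring it. They ask whether a deterministic mechanism can beat that line, allowing it predictions of all values, and they conjecture that such predictions give no advantage.

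\paragraph{Our Work.} In Section~\ref{sec:online}, we improve the prediction-free guarantee from $1/(625e)\approx0.0006$ to $1/5$. The main tool is a truthful rule that spreads the item over lotteries within a factor of two of the best large lottery. We also show that every posted-price mechanism can be made deterministic at an additive loss of $O(\log n/n)$.

In Section~\ref{sec:pred}, we turn to predictions. For $\gamma<1$, let $\rho^*(\gamma)$ be the supremum of the robustness that deterministic $\gamma$-consistent mechanisms attain for all large $n$. We prove
\begin{equation}\label{eq:main}
\rho_0(\gamma)\ \le\ \rho^*(\gamma)\ \le\ \min\Big\{\frac1e,\ 1-e^{\gamma-1}\Big\},
\qquad
\rho_0(\gamma):=\begin{cases}\frac15-\frac{2\gamma}{13},&0\le\gamma\le\frac45,\\[4pt] \frac{1-\gamma}{9-8\gamma},&\frac45\le\gamma\le1.\end{cases}
\end{equation}
The upper bound also holds for randomized mechanisms. The two sides are within a factor of $3.2$, and they give $\rho^*(1-\eps)=\eps-\Theta(\eps^2)$. For $4/5\le\gamma<1$, the lower bound beats the linear tradeoff built from \emph{any} prediction-free mechanism. We then show that also predicting the highest value raises the optimal robustness to $\Theta(\sqrt\eps)$.

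\subsection{Related Work}

\paragraph{Utility Maximization.} Hartline and Roughgarden~\cite{HR} gave the first prior-free constant approximation, by mixing a Vickrey auction with a lottery learned from a sample. The mechanism of~\cite{GMT} adapts theirs to online arrivals, and we know of no later improvement in that model. We keep the split between Vickrey and lottery, and the expansion of utility in gaps between values. Our lottery and its analysis are different, and need no balanced sample. Qiao and Valiant~\cite{QV} obtain logarithmic approximations to the first-best in the related pen testing problem.

Several of our tools have precedents. A log-uniform random target appears in the consensus estimates of Goldberg and Hartline~\cite{GH}. Running an offline rule on each prefix of the arrivals is the method of Kesselheim et al.~\cite{KRTV}, which Reiffenh\"auser~\cite{Rei} used for truthful mechanisms. Borodin, Karavasilis and Zhang~\cite{BKZ} derandomize online algorithms with bits taken from the arrival order.

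\paragraph{Predictions.} Learning-augmented mechanism design began with~\cite{ABGOT,XL}. For the secretary problem with predicted values, Fujii and Yoshida~\cite{FY} trust the predictions until an error is seen, an idea that we use in Section~\ref{sec:value}. Chen and Tang~\cite{CT} recently determined the optimal robustness of that problem at perfect consistency, and Balkanski et al.~\cite{BCGY} obtained optimal or near-optimal tradeoffs in several prediction models. Those problems have no payments, so checking a prediction is free. Here the cost of checking drives the design.

\section{Preliminaries}

We use the model of~\cite{GMT}. A known number $n$ of agents, with distinct values $v_1>\dots>v_n\ge0$, arrive in uniformly random order. Each reports a bid, and the mechanism decides at once whether to sell. Payments are non-negative. One agent $\pa$, fixed before the order is drawn, is predicted to be the highest, and a signal identifies $\pa$ on arrival. The mechanism sees only bids and signals.

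A \emph{posted-price mechanism} offers each agent a price in $[0,\infty]$ that depends on the earlier bids, the signals so far and its coins, and sells if the bid exceeds the price. It is dominant-strategy incentive-compatible and individually rational. Any nondecreasing left-continuous $g:[0,\infty)\to[0,1]$ with $g(0)=0$ equals $\Pr[p<z]$ for some random price $p$. That price gives an agent of value $v$ expected utility $\int_0^v g(z)\,dz$.

Set $v_i=0$ for $i>n$ and $d_i=v_i-v_{i+1}$. For $k\ge1$, let
\[
R_k=\sum_{i\le k}(v_i-v_{k+1})=\sum_{i\le k}i\,d_i,\qquad L_k=R_k/k .
\]
Thus $L_k$ is the utility of a lottery among the top $k$ agents at price $v_{k+1}$. We write $d_i(S)$, $L_k(S)$, and so on, for these quantities computed within a subset $S$. The two benchmarks are
\[
\FB=v_1,\qquad \LOT=\max_{0\le p<v_1}\frac{\sum_i(v_i-p)^+}{|\{i:v_i>p\}|}=\max_kL_k .
\]
\begin{itemize}
\item \textbf{$\gamma$-Consistency:} the expected utility is at least $\gamma\cdot\FB$ whenever the prediction is correct.
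\item \textbf{$\rho$-Robustness:} the expected utility is at least $\rho\cdot\LOT$ for every prediction.
\end{itemize}

Our randomized mechanisms draw $n$ uniform times in $[0,1]$, sort them, and assign them to the arrivals in order. The agents then have independent uniform arrival times. The set $S_t$ of agents who arrive by time $t$ contains each agent independently with probability $t$.

\section{Competitive Mechanisms without Predictions}\label{sec:online}

In this section, we build an offline rule that competes with large lotteries, combine it online with Vickrey pricing, and then remove the randomness.

\subsection{Warm-up: An Offline Rule for Large Lotteries}

\paragraph{Window Rule.} Fix $K=12$. Given a bid profile, define for $k\ge K$
\[
A_k=\max_{j\ge k}L_j,\qquad B=A_K,\qquad M_k=\max\{B/2,A_k\},\qquad \pi_k=\log_2\frac{M_k}{M_{k+1}} .
\]
An agent with a positive bid and rank $r$ is allocated with probability $\sum_{k\ge\max\{r,K\}}\pi_k/k$. Zero bids get nothing. In computing an agent's rank, we break ties against that agent.

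The sequence $M_k$ falls from $B$ to $B/2$ in finitely many steps, so $\sum_k\pi_k=1$. Hence the allocations sum to at most $1$, and each is at most $1/K$. In effect, the rule draws a log-uniform target in $[B/2,B]$ and uses the largest lottery that meets it.

\begin{lemma}\label{lem:mono}
An agent's allocation under the window rule is nondecreasing and left-continuous in the agent's bid $z$.
\end{lemma}

\begin{proof}
The weights $\pi_k$ are continuous in $z>0$. When $z$ passes another bid, the rank drops and only non-negative terms are added. So it suffices to prove monotonicity on an open interval where the rank $r$ is constant. With $s=\max\{r,K\}$, summation by parts writes the allocation as
\[
\sum_{k\ge s}\frac{\log_2(M_s/M_{k+1})}{k(k+1)},\qquad\text{where}\quad
\frac{M_s}{M_{k+1}}=\max\Big\{1,\ \min\Big\{\frac{A_s}{A_{k+1}},\frac{2A_s}{B}\Big\}\Big\}.
\]
For $r\le j\le l$, both $R_j$ and $R_l$ have slope $1$ in $z$, and $0<R_j\le R_l$. So $L_j/L_l$ is nondecreasing, and hence so is $A_s/A_{k+1}=\max\{1,\max_{s\le j\le k}\min_{l>k}L_j/L_l\}$. Next, $B$ is the maximum of $A_s$ and the $L_j$ with $K\le j<r$. The former is nondecreasing and the latter are nonincreasing. Thus $A_s/B$ is nondecreasing too.
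\end{proof}

Let $U$ be the total utility of the rule, in which each agent's utility is the integral of its allocation from $0$ to its value. The difficulty in bounding $U$ is that an agent's own bid moves the weights. We handle this by comparing every lottery with a single exponential distribution.

\begin{lemma}\label{lem:window}
Let $D=\sum_{j<K}(1-j/K)d_j$ and $\eta=\frac{59}{156\ln2}$. Then $U\ge\eta\,\big(B-\frac{13}{59}D\big)$.
\end{lemma}

\begin{proof}
Assume $B>0$. Suppose one agent lowers its bid. The $j$-th highest bid then lies in $[v_{j+1},v_j]$ for every $j$. So for $j\ge K$, the new value of $L_j$ is at most
\[
L_j+d_{j+1}=L_{j+1}+\frac{L_j}{j+1}\le\frac{14}{13}B .
\]
The new value of $B/2$ is therefore at most $c:=7B/13$. For $y\ge0$ and $k\ge K$, put
\[
M_k^y=\max\Big\{c,\ \sup_{j\ge k}(L_j-y/j)\Big\},\qquad
\delta_k(y)=\log_2\frac{M^y_k}{M^y_{k+1}}=\log_2\max\Big\{1,\frac{L_k-y/k}{M^y_{k+1}}\Big\}.
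\]
If agent $i$ bids $v_i-y>v_{k+1}$, its rank is at most $k$, and $L_j$ becomes $L_j-y/j$ for all $j\ge k$. The new weight $\pi_k$ is then at least $\delta_k(y)$. Let $N(p)=|\{i:v_i>p\}|$. Integrating over $y$ and summing over agents gives
\[
U\ge\sum_{k\ge K}\frac1k\int_0^\infty N(v_{k+1}+y)\,\delta_k(y)\,dy=\sum_{k\ge K}L_k\,\E[\delta_k(Y_k)],
\]
where $Y_k$ has density $N(v_{k+1}+y)/R_k$.

The function $\delta_k$ is nonincreasing. Indeed, it vanishes for $y\ge R_k$, and for $y<R_k$ the ratios $(R_k-y)/c$ and $(R_k-y)/(R_j-y)$, $j>k$, are nonincreasing.

Let $G(p)=\int_p^\infty N=\sum_i(v_i-p)^+$. By the definition of the benchmark, $G\le\LOT\cdot N=-\LOT\cdot G'$ almost everywhere. Hence
\[
\Pr[Y_k>y]=\frac{G(v_{k+1}+y)}{G(v_{k+1})}\le e^{-y/\LOT}.
\]
So $\E[\delta_k(Y_k)]\ge\E[\delta_k(Y)]$ for all $k$, where $Y$ is exponential with mean $\LOT$.

If $\delta_k(y)>0$, then $M_k^y\le L_k$. Since $a\ln(a/b)\ge a-b$, we get $L_k\delta_k(y)\ge(M_k^y-M_{k+1}^y)/\ln2$. The sum over $k$ now telescopes, and $M_K^y\ge B-y/K$ gives
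\[
U\ge\frac{\E[M_K^Y]-c}{\ln2}\ge\frac1{\ln2}\Big(\frac{6B}{13}-\frac{\LOT}{12}\Big).
\]
Finally, for $j<K$ we have $L_j-L_K\le\sum_{i\le j}(i/j-i/K)d_i\le D$. Thus $\LOT\le B+D$, and the lemma follows.
\end{proof}

\subsection{A Randomized Online Mechanism}

\paragraph{Window Mechanism $\mwin$.} We specify a rate $a(t)$, and set $Q(t)=\exp(-\int_0^ta(u)\,du/u)$. While the item is available, an agent arriving at time $t$ is treated as follows.
\begin{enumerate}
\item \textbf{Max phase}, $t\in[\frac2{15},\frac23]$. With probability $a(t)$, post the highest earlier bid ($0$ if there is none). Here $Q(t)=1-\frac38\ln\frac{15t}2$ and $a(t)=\frac3{8Q(t)}$. We have $a(t)<1$ because $Q(\frac23)>0.3964$.
\item \textbf{Lottery phase}, $t\in[\frac45,1]$. Post the random price whose allocation curve is $K$ times the agent's curve under the window rule on $S_t$. Lemma~\ref{lem:mono} shows that this price exists. Here $a(t)=K$.
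\end{enumerate}
At all other times, no offer is made and $a(t)=0$.

For $i\in S$, let $x_i^t(S)$ be the probability that $i$ buys an available item on arriving at time $t$ after exactly $S\setminus\{i\}$. Let $U^t(S)$ be the sum over $i\in S$ of the corresponding expected utilities. So $U^t(S)=a(t)d_1(S)$ in the max phase, and $U^t(S)=K\,U(S)$ in the lottery phase. We always have $\sum_ix_i^t(S)\le a(t)$. To make the analysis exact, the mechanism also discards the item at rate $\big(a(t)-\sum_ix_i^t(S_t)\big)/t$.

\begin{theorem}\label{thm:fifth}
For every $n$, the posted-price mechanism $\mwin$ has expected utility at least $\LOT/5$.
\end{theorem}

The lottery phase falls short only on the gaps near the top, and the max phase is sized to cover that shortfall. We can add the two contributions because the availability of the item does not depend on who has arrived. The next lemma, proved in Appendix~\ref{app:survive}, makes this precise.

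\begin{lemma}\label{lem:survive}
Given $S_t$, the item is available at time $t$ with probability $Q(t)$. The expected utility of $\mwin$ is $\int_0^1Q(t)\,\E[U^t(S_t)]\,dt/t$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fifth}]
Let $J_i=|S_t\cap\{1,\dots,i\}|\sim\mathrm{Bin}(i,t)$ for $i\le n$. Then $d_j(S_t)=\sum_id_i\mathbf 1[J_i=j]$ for $j\ge1$. Fix $k\le n$ with $L_k=\LOT$.

\textbf{Max phase analysis:} This phase contributes
\[
\frac38\int_{2/15}^{2/3}\sum_i d_i\,i(1-t)^{i-1}dt=\sum_ic_id_i,\qquad c_i=\frac38\Big[\Big(\frac{13}{15}\Big)^i-\Big(\frac13\Big)^i\Big].
\]
Since $c_1=1/5$, the case $k=1$ is done. Assume $k\ge2$.

\textbf{Lottery phase analysis:} Let $\phi_i=\E\big[(1-\mathrm{Bin}(i,\frac45)/K)^+\big]$, which is nonincreasing in $i$. For $t\ge\frac45$, we have $\E[D(S_t)]\le\sum_i\phi_id_i$. The lottery of size $\max\{J_k,K\}$ within $S_t$ shows that
\[
B(S_t)\ge\frac{\sum_{i\le k}J_id_i}{\max\{J_k,K\}} .
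\]
Since $\E[J_i\mid J_k]=iJ_k/k$, this gives $\E[B(S_t)]\ge L_k\,\E[\min\{1,J_k/K\}]\ge(1-\phi_k)L_k$.

The total weight of the phase is
\[
\int_{4/5}^1KQ(t)\frac{dt}t=\Big(1-\frac38\ln5\Big)\big(1-0.8^{12}\big)>0.369 .
\]
As $\eta>0.545$, this weight times $\eta$ exceeds $1/5$. By Lemma~\ref{lem:window} and $U\ge0$, the phase contributes at least $\frac15\big[(1-\phi_k)L_k-\frac{13}{59}\sum_i\phi_id_i\big]$.

\textbf{Combining the phases:} Comparing coefficients of $d_i$, it remains to show
\begin{equation}\label{eq:coef}
5c_i\ge\tfrac{13}{59}\phi_i+\mathbf 1[i\le k]\,\tfrac ik\,\phi_k\qquad\text{for all }i .
\end{equation}
For $i=1$, the right side is at most $\frac{13}{59}+\frac12<1=5c_1$. For $i\ge2$, it is at most $\frac{72}{59}\phi_i$. For $i\in\{2,3\}$, we have $5c_i>1.15$ and $\frac{72}{59}\phi_i\le\frac{72}{59}\cdot\frac{13}{15}<1.06$.

Now let $i\ge4$. Over integers $j\ge0$, the quantity $(1-j/12)(6/5)^j$ is largest at $j=6$ and $j=7$, where it equals $1.492992$. So $(1-j/12)^+\le\frac32(\frac56)^j$, and $\phi_i\le\frac32(\frac{13}{15})^i$. Therefore
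\[
\tfrac{72}{59}\phi_i<1.831\big(\tfrac{13}{15}\big)^i<\tfrac{15}8\Big(1-\big(\tfrac5{13}\big)^4\Big)\big(\tfrac{13}{15}\big)^i\le5c_i .
\]
This proves~\eqref{eq:coef}.
\end{proof}

\subsection{A Deterministic Online Mechanism}

A posted-price mechanism needs only one uniform random number, and the order of the first few bids supplies it accurately enough.

\begin{lemma}\label{lem:derand}
Let $m<n$. Suppose a randomized posted-price mechanism for $n-m$ agents is $\gamma$-consistent and $\rho$-robust. Then a deterministic posted-price mechanism for $n$ agents has consistency $(1-\frac mn)\gamma-\frac n{m!}$ and robustness $(1-\frac{2m}n)\rho-\frac n{m!}$. If the former ignores predictions, so does the latter.
\end{lemma}

\begin{proof}
Fix an arrival sequence for the randomized mechanism. Let $g_t(z)$ be the probability that it sells to the $t$-th arrival when that agent bids $z$. This function is nondecreasing and left-continuous, and is determined by the earlier bids and the signals so far. Let $P_t$ be the probability that it sells before step $t$.

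For $\xi\in[0,1)$, let $\mathcal M_\xi$ sell at step $t$ exactly when $P_t\le\xi<P_t+g_t(z)$. The first inequality says that $\mathcal M_\xi$ has not yet sold, and the second says that $z$ exceeds a threshold, which we charge. So $\mathcal M_\xi$ is a deterministic posted-price mechanism. The $t$-th arrival, of value $v$, gets utility $\int_0^v\mathbf 1[P_t\le\xi<P_t+g_t(z)]\,dz$.

For uniform $\xi$, this has the same expectation as in the original mechanism. If instead $\xi$ is uniform on the multiples of $1/m!$, the probability of each interval changes by at most $1/m!$. The total loss is then at most $\sum_iv_i/m!=nL_n/m!$, and $L_n\le\LOT\le\FB$.

Our mechanism rejects the first $m$ agents, reads such a $\xi$ from the relative order of their bids, and runs $\mathcal M_\xi$ on the set $Z$ of remaining agents. If predictions are used and $\pa\notin Z$, it sells to nobody. Since values are distinct, $\xi$ is uniform on the grid and independent of the remaining sequence.

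Consistency follows from $\Pr[\pa\in Z]=1-m/n$. For robustness, every $k$ satisfies $\LOT(Z)\ge\frac1k\sum_{i\le k,\,i\in Z}(v_i-v_{k+1})$, and $\Pr[i,\pa\in Z]\ge1-2m/n$.
\end{proof}

Taking the least $m$ with $m!\ge n^2$ makes both losses $O(\log n/n)$. In particular, a deterministic prediction-free mechanism guarantees $(1/5-O(\log n/n))\,\LOT$.

\section{Prediction-Augmented Mechanisms}\label{sec:pred}

In this section, we first bound what an identity prediction can achieve. We then match that bound to first order, and finally exceed it with a stronger prediction.

\subsection{The Limits of Knowing Who}

\begin{theorem}\label{thm:upper}
Let $n\ge2$. Every $\gamma$-consistent and $\rho$-robust online mechanism, even a randomized one, satisfies $\rho\le\frac n{n-1}(1-e^{\gamma-1})$ and $\rho\le1/e+o(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The idea is to take widely separated values and to predict the second-highest agent. To serve the highest agent, the mechanism must either pass over $\pa$ or sell before $\pa$ arrives. Both actions are mistakes when the prediction is correct.

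\subsection{A Near-Optimal Use of Who}

\begin{theorem}\label{thm:main}
For every $n$ and $\gamma\in[0,1]$, a randomized posted-price mechanism is $\gamma$-consistent and $\rho_0(\gamma)$-robust, with $\rho_0$ as in~\eqref{eq:main}. A deterministic posted-price mechanism attains both guarantees up to an additive $O(\log n/n)$.
\end{theorem}

Our mechanism guards against two kinds of error. If few agents are far above $\pa$, it is enough occasionally to skip $\pa$ and post a large multiple of that agent's bid. This costs about $\rho$ in consistency. If many agents are far above $\pa$, a small price exposes the error. This costs only $O(\rho^2)$, since the price is both small and rare.

\paragraph{Testing Mechanism $\mtest$.} Given $0<\eps\le1/5$, set
\[
\rho=\frac\eps{1+8\eps},\qquad f=\sqrt{(1-7\rho)(1-9\rho)},\qquad \tau=1-\frac f{1-7\rho},\qquad\kappa=\frac f\rho>1 .
\]
Nothing is sold before $\pa$ arrives. The mechanism picks one of two modes.
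\begin{enumerate}
\item \textbf{Trust mode}, with probability $1-7\rho$. If $\pa$ arrives after time $\tau$, offer $\pa$ the item for free. Otherwise skip $\pa$, and post $\kappa$ times that agent's bid to all later agents.
\item \textbf{Test mode}, with probability $7\rho$. Let $b$ be the highest bid before $\pa$ ($0$ if there is none). Post $b/\kappa$ to $\pa$. If $\pa$ declines, then with probability $2/7$ post $b$ to all later agents, and with probability $5/7$ run $\mwin$ on them.
\end{enumerate}

Write $w$ for the value of $\pa$, and call the remaining agents \emph{rivals}. Let $v'_1>v'_2>\cdots$ be their values, $L'_k$ their lottery utilities, and $\LOT'=\max_kL'_k$. A lottery on all agents averages a lottery on the rivals with a utility of at most $w$. Hence
\begin{equation}\label{eq:split}
\LOT\le\max\{w,\LOT'\}.
\end{equation}

\begin{lemma}\label{lem:restart}
Suppose that, after some arrival, a mechanism starts $\mwin$ on the rivals still to come. Let $F$ be an event, determined by the history up to that start, on which one of the top $k$ rivals is still to come. Suppose that permuting these $k$ rivals changes neither $F$ nor the starting position on $F$. Then $F$ contributes at least $\Pr[F]\,L'_k/5$ to the expected utility.
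\end{lemma}

\begin{proof}
Given the history, the set $Z$ of remaining rivals has known size and arrives in uniform order. Theorem~\ref{thm:fifth} gives utility at least $\LOT(Z)/5$. Now $\LOT(Z)$ is at least the average of $v'_i-v'_{k+1}$ over those of the top $k$ rivals who lie in $Z$. By symmetry, this average has expectation $L'_k$ given $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that $\mtest$ is $(1-\eps)$-consistent and $\rho$-robust. Note that $\rho=\rho_0(1-\eps)$.

\textbf{Consistency:} Trust mode offers $\pa$ the free item with overall probability $(1-7\rho)(1-\tau)=f$. If the prediction is correct, the test price is at most $v_1/\kappa$. Put $h=1-8\rho$, so that $\eps=\rho/h$ and $f=\sqrt{h^2-\rho^2}=h\sqrt{1-\eps^2}\ge0.97h$. The fraction of $v_1$ that is lost is at most
\[
1-f-7\rho\Big(1-\frac1\kappa\Big)=\rho+\frac{\rho^2}{h+f}+\frac{7\rho^2}f\le\rho+\frac{8\rho^2}h=\eps .
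\]

\textbf{Robustness in trust mode:} The free offer contributes $fw=\rho\kappa w\ge\rho w$. By~\eqref{eq:split}, it suffices to show that the total utility is at least $\rho L'_k$, where $L'_k=\LOT'$.

Let $j$ be the number of rivals with value above $\kappa w$. If $j=0$, then $\rho\kappa w\ge\rho v'_1$, and we are done. Otherwise, the mechanism skips $\pa$ and sells at price $\kappa w$ with probability at least
\[
(1-7\rho)\int_0^\tau(1-t)\,dt=\frac{(1-7\rho)-(1-9\rho)}2=\rho .
\]
By symmetry, the buyer is uniform among the top $j$ rivals. Adding the term $\rho\kappa w$, trust mode contributes at least $\frac\rho j\sum_{i\le j}v'_i$. If $j\le k$, this is at least $\rho L'_k$, and we are done. So assume $j>k$. Trust mode then contributes at least $\rho\frac kjL'_k$.

\textbf{Robustness in test mode:} Agent $\pa$ declines whenever one of the top $j$ rivals arrived earlier.

Consider first the branch that posts $b$. For $k\le l<j$, we have $b=v'_{l+1}$ with probability $\frac1{(l+1)(l+2)}$. The conditional expected utility is then $L'_l\ge\frac klL'_k$. So this branch yields at least
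\[
\sum_{l=k}^{j-1}\frac{kL'_k}{l(l+1)(l+2)}=\frac{L'_k}2\Big(\frac1{k+1}-\frac k{j(j+1)}\Big).
\]
For the other branch, let $F$ be the event that one of the top $j$ rivals precedes $\pa$ and one of the top $k$ follows $\pa$. Then $\Pr[F]=1-\frac1{j+1}-\frac1{k+1}$. By Lemma~\ref{lem:restart}, this branch yields at least $\frac{L'_k}5\big(\frac k{k+1}-\frac1{j+1}\big)$.

The two branches are chosen with probabilities $2\rho$ and $5\rho$. Together they contribute at least
\[
\rho L'_k\Big(1-\frac{k+j}{j(j+1)}\Big)\ge\rho L'_k\Big(1-\frac kj\Big),
\]
since $k+j\le k(j+1)$. Adding trust mode gives $\rho L'_k$.

\textbf{Other consistency levels:} For $\gamma=1$, follow the prediction. For $\gamma<4/5$, run $\mtest$ with $\eps=1/5$ with probability $5\gamma/4$, and run $\mwin$ otherwise. The consistency is at least $\gamma$, and the robustness is at least $\frac{5\gamma}4\cdot\frac1{13}+(1-\frac{5\gamma}4)\frac15=\rho_0(\gamma)$. Lemma~\ref{lem:derand} gives the deterministic statement.
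\end{proof}

\paragraph{Comparing the bounds.} Since $\rho_0$ is continuous, Theorems~\ref{thm:upper} and~\ref{thm:main} prove~\eqref{eq:main}. Let $\eps=1-\gamma$. For $\eps\le1/5$, the ratio of its two sides is at most $1+8\eps\le2.6$. For $\eps\ge1/5$, we have $\rho_0=(3+10\eps)/65$. The difference $3.2\rho_0-(1-e^{-\eps})$ decreases on $[0.2,0.45]$ and is positive at $0.45$, and $3.2\rho_0>1/e$ from there on. So the ratio never exceeds $3.2$.

By Theorem~\ref{thm:upper}, any linear tradeoff guarantees robustness at most $(1-\gamma)/e+o(1)$. For $4/5\le\gamma<1$, we have $9-8\gamma<e$, so our deterministic mechanism beats it for large $n$.

The gain over~\cite{GMT} does not require large $n$. For $n\ge27$, apply Lemma~\ref{lem:derand} with $m=\lfloor n/3\rfloor$ and $\gamma=0.28$. Then $n/m!<10^{-4}$, and the deterministic mechanism is both $\frac1{2e}$-consistent and $\frac1{20}$-robust.

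\subsection{A Stronger Prediction: Who and How Much}\label{sec:value}

Suppose now that the mechanism also receives, in advance, a prediction $H>0$ of the highest value. The prediction is correct if $\pa$ is the highest agent and $w=H$. A prediction of every agent's value contains this information.

\begin{theorem}\label{thm:value}
Let $n\ge2$ and $0<\eps\le1/200$. Given $\pa$ and $H$, a randomized posted-price mechanism is $(1-\eps)$-consistent and $\sqrt{\eps/40}$-robust. A deterministic one attains both guarantees up to an additive $O(\log n/n)$. No truthful $(1-\eps)$-consistent mechanism has robustness above $5\sqrt\eps$, even offline and with every value predicted.
\end{theorem}

The proof is in Appendix~\ref{app:value}. Since $\sqrt{\eps/40}>\eps>1-e^{-\eps}$, for large $n$ this robustness exceeds what any mechanism can get from the identity alone. The reason is that a bid above $H$ exposes an error for free, so $\pa$ never has to be skipped.

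\paragraph{Discussion and open directions.} Our bounds do not determine the whole frontier. The optimal prediction-free ratio lies between $1/5$ and $1/e$, and we do not know whether $1/e$ is attainable. At high consistency, the second-order loss lies asymptotically between $\eps^2/2$ and $8\eps^2$. Finally, like those of~\cite{GMT}, our mechanisms read the bids of agents they do not serve. It would be interesting to know what is possible when only acceptances and refusals are observed.

\appendix
\section{Proofs from Section~\ref{sec:online}}\label{app:survive}

\begin{proof}[Proof of Lemma~\ref{lem:survive}]
Run the continuous-time process on the agents of $S$ alone. Let $f_S(t)$ be the probability that they have all arrived by time $t$ and that the item is still available. In the full instance, $\Pr[S_t=S,\text{ item available}]=f_S(t)(1-t)^{n-|S|}$. So we must show that $f_S(t)=t^{|S|}Q(t)$.

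This holds for $t\le2/15$. Afterwards, accounting for the last arrival and for discarding gives, almost everywhere,
\[
f_S'(t)=\sum_{i\in S}f_{S\setminus\{i\}}(t)\big(1-x_i^t(S)\big)-f_S(t)\,\frac{a(t)-\sum_ix_i^t(S)}t .
\]
Substituting the claimed formula makes both sides equal to $t^{|S|-1}Q(t)(|S|-a(t))$. The formula follows by induction on $|S|$ and uniqueness for linear differential equations.

Agent $i\in S$ arrives at time $t$, after exactly $S\setminus\{i\}$ and with the item available, with density
\[
t^{|S|-1}(1-t)^{n-|S|}Q(t)=\Pr[S_t=S]\,Q(t)/t .
\]
Multiplying by the utility of $i$, summing over $i$ and $S$, and integrating over $t$ gives the second claim.
\end{proof}

\section{Proofs from Section~\ref{sec:pred}}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\textbf{Reduction to ranks.} We use the Ramsey argument of~\cite{MSM,CDFS}. Fix $\delta\in(0,1)$ and consider values in $\{\delta^{-1},\delta^{-2},\dots\}$. The probability of selling at step $t$ is a function of three things: the set of the first $t$ values, their order, and the position of $\pa$ among them (or its absence). Round these probabilities down to multiples of $\delta$, and color each $t$-set of values by the resulting finite table. By the infinite Ramsey theorem, some infinite set of values is monochromatic for each $t\le n$. Take any $n$ values from it.

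On these values, the rounded probabilities depend only on relative order and signals, and they sum to at most $1$ along every arrival sequence. They therefore define a randomized stopping rule that sees only relative ranks and signals.

If the mechanism serves agent $1$ with probability $P$, its utility is at most $(P+\delta)v_1$. Also, $\LOT\ge(1-\delta)v_1$. So the rule selects agent $1$ with probability at least $\gamma-3\delta$ when $\pa=1$, and at least $\rho-3\delta$ for every $\pa$. As $\delta$ is arbitrary, it suffices to prove the bounds for rules whose success probabilities are at least $\gamma$ and $\rho$.

If $\pa$ is chosen uniformly at random, its position is independent of the order of the ranks. The rule is then a randomized rule for the classical secretary problem, and such a rule selects the best agent with probability at most $1/e+o(1)$~\cite{Dyn}. This is the second bound.

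\textbf{The tradeoff.} Suppose the $t$-th arrival is the highest so far, and the earlier arrivals are in uniform relative order. Let $\alpha_t$ be the probability that the rule has not stopped by the end of step $t$, when this arrival is $\pa$. Let $\beta_t$ be the probability that it stops at step $t$, when $\pa$ is not among the first $t$ arrivals. Put $h=1/(n-1)$ and
\[
g_j=\frac{j\alpha_{n-j}+(n-j)\beta_j}{n(n-1)}\in[0,h],\qquad 1\le j\le n-1 .
\]

Let $\pa=2$. For the rule to succeed, there must be a step $t$ at which either $\pa$ arrives before agent $1$ and the rule continues, or agent $1$ arrives before $\pa$ and the rule stops. Each of these two arrival patterns has probability $\frac{n-t}{n(n-1)}$. Hence
\[
\rho\le\sum_t\frac{n-t}{n(n-1)}(\alpha_t+\beta_t)=\sum_jg_j .
\]

Let $\pa=1$. The rule fails if it continues past $\pa$, and it fails if it stops before $\pa$ on an agent who is the highest so far. These events are disjoint, so
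\[
1-\gamma\ge\sum_t\frac{\alpha_t}n+\sum_t\frac{n-t}{nt}\beta_t\ge\sum_j\frac{g_j}{jh}.
\]

Subject to $0\le g_j\le h$ and $\sum_jg_j\ge\rho$, the last sum is smallest when we fill $g_{n-1},g_{n-2},\dots$ in turn. Once mass $u$ has been placed, the index being filled satisfies $jh\le1+h-u$. Thus
\[
1-\gamma\ge\int_0^\rho\frac{du}{1+h-u}=-\ln\Big(1-\frac\rho{1+h}\Big),
\]
which rearranges to the first bound.\qed

\subsection{Proof of Theorem~\ref{thm:value}}\label{app:value}

\textbf{The mechanism.} Let $\rho=\sqrt{\eps/40}<1/88$. Choose one of four modes. Rivals get no offer unless one is specified.
\begin{enumerate}
\item With probability $10\rho$, post $4\rho H$ to $\pa$. If $\pa$ declines, run $\mwin$ on the later agents.
\item With probability $4\rho$, post $H$ to every rival and $0$ to $\pa$.
\item With probability $30\rho$, post $0$ to $\pa$, unless a rival bids above $H$ before $\pa$ arrives. In that case, run $\mwin$ on the rivals who follow the first such bid.
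\item With probability $1-44\rho\ge1/2$, post $0$ to $\pa$.
\end{enumerate}
If the prediction is correct, $\pa$ always wins and pays $40\rho^2H=\eps v_1$ in expectation. This gives consistency.

For robustness, let $L'_k=\LOT'$. Mode 4 contributes at least $w/2\ge\rho w$. By~\eqref{eq:split}, it suffices to obtain $\rho L'_k$, and we may assume $w<2\rho L'_k$.

\textbf{Case 1: $L'_k\le2H$.} Then $w<4\rho H$, so $\pa$ declines in mode 1. One of the top $k$ rivals follows $\pa$ with probability at least $1/2$. By Lemma~\ref{lem:restart}, mode 1 contributes at least $10\rho\cdot\frac12\cdot\frac15L'_k=\rho L'_k$.

\textbf{Case 2: $L'_k>2H$.} Let $j\ge1$ be the number of rivals with value above $H$. If $j=1$, the top rival precedes $\pa$ with probability $1/2$. So mode 2 contributes at least $2\rho(v'_1-H)\ge\rho L'_k$.

If $j\ge2$, let $l=\min\{j,k\}$. Then $L'_l\ge L'_k-H\ge L'_k/2$. Indeed, when $j<k$, the top $j$ rivals have average value at least $L'_k$, and $v'_{j+1}\le H$. Let $F$ be the event that mode 3 starts $\mwin$ with one of the top $l$ rivals still to come. It occurs whenever the first arrival among $\pa$ and the top $j$ rivals is neither $\pa$ nor the top rival. So $\Pr[F]\ge\frac{j-1}{j+1}\ge\frac13$ within this mode. By Lemma~\ref{lem:restart}, mode 3 contributes at least $30\rho\cdot\frac13\cdot\frac15L'_l\ge\rho L'_k$.

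Lemma~\ref{lem:derand} applies unchanged, because a correct prediction stays correct on any subset containing $\pa$. This gives the deterministic mechanism.

\textbf{The upper bound.} Let $\delta=\sqrt\eps$. Predict value $1$ for $\pa$, value $1/2$ for one rival, and distinct values below $\delta$ for the rest. Let all rivals have their predicted values, and let $x(z)$ be the probability that $\pa$ wins with bid $z$. By Myerson's characterization of truthfulness~\cite{Mye} and non-negativity of payments, $x$ is nondecreasing and the utility of $\pa$ at value $z$ is at most $\int_0^zx$.

Put $\Delta=\int_0^1(1-x(z))\,dz$, so that $1-x(1)\le\Delta$. Consistency gives
\[
1-\eps\le(1-\Delta)+\tfrac12\big(1-x(1)\big)\le1-\Delta/2 .
\]
Hence $\delta(1-x(\delta))\le\Delta\le2\eps$, that is, $1-x(\delta)\le2\delta$.

Now let the true value of $\pa$ be $\delta$. The total utility is at most $\delta+\frac12(1-x(\delta))\le2\delta$, while $\LOT\ge\frac12-\delta>\frac25$. So the robustness is at most $5\sqrt\eps$.\qed

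\end{document}
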